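\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Self-Tuning Edge Penalties Remove the Spectral Gap from Decentralized Composite Convex Optimization with a Known Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $m$ agents minimizes an average of locally smooth convex losses and private nonsmooth convex terms. Existing adaptive methods choose their stepsizes without knowing the network, but their guarantees deteriorate with its spectral gap. We remove this dependence, assuming that the agents share a bound $\rho$ on the distance from their starting points to a solution. In our method each edge tunes its own penalty from its own dual variable. After $k$ rounds, the cost of the local copies exceeds the optimum by at most $\mathcal O(1/k^2)$, and neighbors differ by $\mathcal O(\rho\log(mk)/k)$. The constants do not depend on the graph. When a Lagrange multiplier exists, the absolute objective error is $\widetilde{\mathcal O}(\rho\tau/k)+\mathcal O(1/k^2)$, where $\tau$ is the earth mover's cost of the optimal subgradients on the graph. When the nonsmooth term is shared, a second method attains the rate $\widetilde{\mathcal O}(\Delta^2/k^2)$ without knowing the diameter $\Delta$. In high dimension, both leading terms are optimal on every graph up to logarithmic factors, even among randomized black-box methods that know the graph and send arbitrary messages.
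\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^d}\ u(x):=\frac1m\sum_{i=1}^m h_i(x),\qquad h_i:=f_i+r_i .
\end{equation}
Agent $i$ holds a convex, locally smooth loss $f_i$ and a convex extended-valued term $r_i$. The agents communicate in synchronous rounds over a fixed connected graph of diameter $\Delta$.

For a shared term $r_i=r$, Chen, Kuruzov, Scutari and Gasnikov \cite{source} showed that local backtracking and a min-consensus on the stepsizes give an $\mathcal O(1/k)$ rate, with no knowledge of the smoothness or of the network. Their method, DATOS, adapts one scalar. The metric that couples the agents is built from a gossip matrix and never changes. The rate contains the squared norm of a dual solution in this metric, which can grow like the inverse spectral gap. So the \emph{stepsize} is independent of the network, but the \emph{rate} is not. Unequal stepsizes are an obstacle in \cite[Sec.~III]{source}, and the min-consensus serves to eliminate them.

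This suggests a question. Can the agents adapt the metric itself, by local rules, and do as well as the best method designed for their particular graph? We show that they can, up to logarithmic factors, if they know a radius $\rho$ within which a solution lies.

\subsection{Main contributions}
For local copies $\X=(x_1,\dots,x_m)$ and edge set $\E$, write
\[
U(\X):=\frac1m\sum_i h_i(x_i),\qquad \dis(\X):=\max_{\{i,j\}\in\E}\|x_i-x_j\| .
\]
Let $u^\star$ be the optimal value and $L$ the \emph{average} of the local smoothness constants. Let $\beta>0$ be an initial curvature guess; taking it too small costs only a logarithm. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

\textit{1. Algorithm design:} Algorithm~\ref{alg1} is a deterministic single-loop method. In each iteration an agent computes one gradient, backtracks privately on a proximal step restricted to a ball, and sends one vector to its neighbors. There is no gossip matrix and no min-consensus. The agents need no identifiers, and their only common inputs are $\rho$ and $\beta$.

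\textit{2. Graph-independent guarantees:} Theorem~\ref{th1} gives
\[
U(\overline\X^k)-u^\star\le \frac{18(L+\beta)\rho^2}{k^2},\qquad
\dis(\overline\X^k)=\widetilde{\mathcal O}\Big(\frac{\rho}{k}\Big).
\]
The network enters only through $\log m$, and no constraint qualification is needed. If a multiplier exists, then also $u^\star-U(\overline\X^k)\le\widetilde{\mathcal O}(\rho\tau/k)$, where $\tau$ is the per-agent cost of transporting the optimal subgradients along the graph until they cancel. This cost is bounded in terms of the diameter, and also in terms of the inverse square root of the spectral gap of \emph{every} gossip matrix. It can be far below both bounds.

\textit{3. Acceleration for a shared nonsmooth term:} For the problem of \cite{source}, Algorithm~\ref{alg2} has error $\widetilde{\mathcal O}((L+\beta)\rho^2\Delta^2/k^2)$ at the network average, plus a term of order $\widetilde{\mathcal O}(\Delta^3/k^3)$, once $k$ exceeds a constant times $\Delta\log^2m$ (Theorem~\ref{th2}). It has the same inputs as Algorithm~\ref{alg1}.

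\textit{4. Optimality on every graph:} In high dimension, no black-box method improves the terms $\rho\tau/k$ and $L\rho^2\Delta^2/k^2$ in the worst case (Theorem~\ref{th3}). The first lower bound holds even if the method is told how much dual flow each edge may have to carry.

These results count communication rounds. We do not claim optimal gradient counts, and we do not adapt to $\rho$.

\subsection{Related works}
\textit{1. Adaptive decentralized methods:} The analysis of \cite{source} is extended in \cite{journal} to private terms $r_i$, and a line-search-free method for smooth problems appears in \cite{adolf}. The method of \cite{xu} handles private functional constraints on compact domains, using a global max-consensus. The method of \cite{soe} uses global scalar aggregation. In the merely convex case these works prove $\mathcal O(1/k)$ rates with network-dependent constants, and they keep the relative weights of the edges fixed. Network-independent stepsizes go back to \cite{nids}. Adaptive edge or node penalties for ADMM were proposed in \cite{song,acadmm}. We know of no graph-independent rate for such rules.

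\textit{2. Methods tuned to the network:} The optimal gossip methods of \cite{scaman17,scaman18} use the spectral gap as an input, and their round complexity grows with its inverse square root. Primal-dual sliding \cite{lan} makes the gradient count independent of the graph, but not the number of rounds. Dependence on $\Delta$ is attainable by electing a root and aggregating along a spanning tree \cite{scaman17,scaman18}. That approach requires symmetry breaking and spends order $\Delta$ rounds on every step. Our methods treat all agents alike, and Theorem~\ref{th1} is informative even for $k\ll\Delta$. Olesker-Taylor and Zanetti \cite{otz} showed that centrally designed weights give a spectral gap of order at least $\Delta^{-2}$ if the stationary distribution may be perturbed.

\textit{3. Sources of the techniques:} Our local step is an accelerated linearized ADMM step in the spirit of \cite{ouyang}. Making a conductance follow the size of a flow is the principle behind Physarum dynamics \cite{physarum}. Running maxima of iterate norms set the stepsize in \cite{dog}, and dual-weighted primal regularization appears in \cite{sherman}. Algorithm~\ref{alg2} uses a gradient correction as in \cite{dane}. The lower bounds adapt the alternating chains of \cite{as,scaman17} and the random rotations of \cite{ws}. The new ingredient is a penalty rule whose increases pay for themselves (Lemma~\ref{energy}) and which keeps the disagreement logarithmic in the penalty (Lemma~\ref{drift}).

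\section{Algorithm Design}
The following assumptions are in force throughout. Norms are Euclidean, and $B(c,\rho)$ is a closed ball.

\begin{assumption}\label{a1}
(i) Each $f_i:\R^d\to\R$ is convex with a locally Lipschitz gradient. (ii) Each $r_i:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. (iii) Agent $i$ has a point $c_i\in\dom r_i$, and the agents share a number $\rho>0$ such that some minimizer $x^\star$ of \eqref{P}, with finite value, satisfies $\|c_i-x^\star\|\le\rho$ for all $i$.
\end{assumption}
\begin{assumption}\label{a2}
The graph is undirected and connected, with $m\ge2$ vertices. The neighbor set of $i$ is $\N_i$.
\end{assumption}

Let $K_i:=\dom r_i\cap B(c_i,\rho)$. Then $x^\star\in K_i\subseteq B(x^\star,2\rho)$. Let $L_i$ be the Lipschitz constant of $\nabla f_i$ on $B(c_i,3\rho)$, and put
\[
L:=\frac1m\sum_iL_i,\qquad \Lambda:=8L+9\beta,\qquad
\Omega:=u^\star-\frac1m\sum_i\min_{K_i}h_i\in[0,\infty).
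\]
These constants do not depend on the graph, and the agents do not know them.

\subsection{An edge-based splitting}
Each edge $e=\{i,j\}$ carries a midpoint $z_e$, a dual variable $q_{ij}=-q_{ji}$ and a penalty $b_e>0$. At iteration $t$, agent $i$ linearizes its loss at a point $v_i^t$ and computes
\begin{equation}\label{local}
x_i^t=\argmin_{x\in B(c_i,\rho)}\Big\{t\big[\ip{\nabla f_i(v_i^t)}{x}+r_i(x)\big]+\ell_i^t\|x-x_i^{t-1}\|^2
+\sum_{j\in\N_i}\big[\ip{q_{ij}^t}{x}+b_{ij}^t\|x-z_{ij}^{t-1}\|^2\big]\Big\}.
\end{equation}
The number $\ell_i^t$ accounts only for the curvature of $f_i$, so it can be chosen privately. Each edge then updates
\begin{equation}\label{edge}
z_e^t=\frac{x_i^t+x_j^t}{2},\qquad
q_{ij}^{t+1}=q_{ij}^t+2b_e^t(x_i^t-x_j^t),\qquad
b_e^{t+1}=\max\Big\{b_e^t,\frac{\|q_{ij}^{t+1}\|}{6\rho}\Big\}.
\end{equation}
Under the last rule, an edge that must carry a large dual flow, such as a bottleneck, acquires a large penalty. An edge that carries little flow keeps a small penalty and does not slow its endpoints.

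\subsection{A decentralized implementation}
Both endpoints store the variables of an edge and update them from the exchanged iterates. Algorithm~\ref{alg1} gives the details, with $A_t:=t(t+1)/2$.

\begin{algorithm}[ht]
\caption{Self-Tuning Edge Penalties}\label{alg1}
\textbf{Data:} points $c_i$, radius $\rho$, and $\beta>0$.

\texttt{(S.0) Initialization:} Neighbors exchange their points $c_i$ and their degrees. Set $x_i^0=\bar x_i^0=c_i$, $\ell_i^0=\beta$, $z_{ij}^0=(c_i+c_j)/2$, $q_{ij}^1=0$ and $b_{ij}^1=\beta/\max\{|\N_i|,|\N_j|\}$.

For $t=1,2,\dots$:

\texttt{(S.1) Private line-search:} Set $v_i^t=(A_{t-1}\bar x_i^{t-1}+tx_i^{t-1})/A_t$. Take the smallest $\ell_i^t\in\{\ell_i^{t-1},2\ell_i^{t-1},4\ell_i^{t-1},\dots\}$ for which $x_i^t$ from \eqref{local} and $\bar x_i^t=(A_{t-1}\bar x_i^{t-1}+tx_i^t)/A_t$ satisfy
\begin{equation}\label{test}
f_i(\bar x_i^t)\le f_i(v_i^t)+\ip{\nabla f_i(v_i^t)}{\bar x_i^t-v_i^t}+\tfrac12\ell_i^t\|\bar x_i^t-v_i^t\|^2 .
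\end{equation}

\texttt{(S.2) Communication:} Agent $i$ sends $x_i^t$ to its neighbors.

\texttt{(S.3) Edge updates:} Apply \eqref{edge}.
\end{algorithm}

Step \eqref{local} is a proximal step for $r_i$ restricted to a ball, and we assume that it is solved exactly. It is an ordinary proximal step if $\dom r_i\subseteq B(c_i,\rho)$. Otherwise it reduces to ordinary proximal steps through a scalar search over the multiplier of the ball constraint.

The points $x_i^t,\bar x_i^t,v_i^t$ all lie in $K_i$. Hence \eqref{test} holds whenever $\ell_i^t\ge L_i$, and
\begin{equation}\label{init}
\ell_i^t\le\beta+2L_i,\qquad b_e^1\ge\frac\beta m,\qquad
\sum_eb_e^1\le\frac\beta2\sum_{\{i,j\}\in\E}\Big(\frac1{|\N_i|}+\frac1{|\N_j|}\Big)=\frac{\beta m}2 .
\end{equation}
In particular, agent $i$ backtracks at most $\log_2(1+2L_i/\beta)$ times in the whole run.

\subsection{Convergence guarantees}
A \emph{multiplier} is a family $s_i\in\partial h_i(x^\star)$ with $\sum_is_i=0$. A \emph{flow} for it is a family of vectors $y_{ij}=-y_{ji}$ on the edges with $\sum_{j\in\N_i}y_{ij}=s_i$ for all $i$. Define the mean size, the earth mover's cost and the Lagrangian gap of a multiplier by
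\[
\sigma:=\frac1m\sum_i\|s_i\|,\qquad
\tau:=\frac1m\min_{\text{flows }y}\sum_{e\in\E}\|y_e\|,\qquad
\Phi(\X):=U(\X)-u^\star-\frac1m\sum_i\ip{s_i}{x_i-x^\star}\ge0 .
\]

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a2}, let $\overline\X^k=(\bar x_1^k,\dots,\bar x_m^k)$ be generated by Algorithm~\ref{alg1}, and set
\[
\kappa_k:=14\ln\frac{m^2(\Lambda+k^2\Omega/\rho^2)}{\beta}.
\]
The following hold for every $k\ge1$.

\textbf{(a)} Whether or not a multiplier exists,
\[
U(\overline\X^k)-u^\star\le\frac{2\Lambda\rho^2}{k^2},\qquad \dis(\overline\X^k)\le\frac{\kappa_k\rho}{k}.
\]

\textbf{(b)} For every multiplier,
\[
u^\star-U(\overline\X^k)\le\frac{\kappa_k\rho\tau}{k},\qquad
\Phi(\overline\X^k)\le\frac{2\Lambda\rho^2}{k^2}+\frac{\kappa_k\rho\tau}{k}.
\]
\end{theorem}

Part (a) controls neighbors; agents at distance $D$ may differ by $D$ times as much. If all $K_i$ coincide and $h_i$ is $G_i$-Lipschitz on this set, then (a) gives, for each agent $j$,
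\[
u(\bar x_j^k)-u^\star\le\frac{2\Lambda\rho^2}{k^2}+\frac{\kappa_k\rho}{k}\cdot\frac1m\sum_iG_i\operatorname{dist}(i,j).
\]
The next lemma compares $\tau$ with the usual network parameters.

\begin{lemma}\label{transport}
Every multiplier satisfies $\Omega\le2\rho\sigma$ and $\sigma/2\le\tau\le\Delta\sigma$. For every symmetric doubly stochastic matrix $W$ compliant with the graph and with $\lambda_2(W)<1$,
\[
\tau\le\Big(\frac{\frac1m\sum_i\|s_i\|^2}{2(1-\lambda_2(W))}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
On $K_i$ we have $h_i\ge h_i(x^\star)-2\rho\|s_i\|$, which bounds $\Omega$. Every flow satisfies $\sum_i\|s_i\|\le2\sum_e\|y_e\|$. Sending each $s_i$ to one fixed vertex along a shortest path gives $\tau\le\Delta\sigma$. Finally, solve $(I-W)\phi=s$ and take $y_{ij}=w_{ij}(\phi_i-\phi_j)$. By Cauchy--Schwarz,
\[
\Big(\sum_e\|y_e\|\Big)^2\le\Big(\sum_ew_e\Big)\ip{\phi}{(I-W)\phi}\le\frac m2\cdot\frac{\sum_i\|s_i\|^2}{1-\lambda_2(W)}.\qedhere
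\]
\end{proof}

Thus Algorithm~\ref{alg1} has the square-root dependence on the best possible spectral gap, without computing that gap. It can do much better. On two cliques of size $m/2$ joined by one edge, the vector equal to $\pm1$ on the two cliques shows that every $W$ has gap at most $4/m$, whereas $\tau\le3\sigma$. On an even ring with $s_i=(-1)^is$, we have $\tau=\sigma/2$ although $\Delta=m/2$.

\subsection{Proof of Theorem~\ref{th1}}
We use summation by parts in the following form. If $0\le a_1\le\dots\le a_k$ and $0\le d_t\le4\rho^2$, then
\begin{equation}\label{abel}
\sum_{t=1}^ka_t(d_{t-1}-d_t)\le4\rho^2a_k .
\end{equation}
For a fixed edge $e=\{i,j\}$, write $p^t:=x_i^t-x_j^t$, $q^t:=q_{ij}^t$, $b^t:=b_e^t$ and $z^t:=z_e^t$. By \eqref{edge},
\begin{equation}\label{ratchet}
\|q^t\|\le6\rho b^t\ \text{ for all }t,\qquad \|q^{t+1}\|=6\rho b^{t+1}\ \text{ whenever }b^{t+1}>b^t .
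\end{equation}

\begin{lemma}\label{energy}
For every $k\ge1$,
\begin{equation}\label{eq:energy}
A_k\big(U(\overline\X^k)-u^\star\big)+\frac{\rho^2}{m}\sum_eb_e^{k+1}\le\Lambda\rho^2 .
\end{equation}
If every $r_i$ is finite and differentiable, let $-\nu_i^t$ be the gradient at $x_i^t$ of the objective in \eqref{local}. Then $\frac1m\sum_i\sum_{t\le k}\ip{\nu_i^t}{x_i^t-x^\star}$ may be added to the left side.
\end{lemma}

\begin{proof}
\textit{Step 1: one agent.} Put $E_i^t:=A_t(h_i(\bar x_i^t)-h_i(x^\star))$, so that $E_i^0=0$. We have $\bar x_i^t-v_i^t=t(x_i^t-x_i^{t-1})/A_t$ and $t^2\le2A_t$. Multiply \eqref{test} by $A_t$, and bound the linearization of $f_i$ at $v_i^t$ by $f_i$ at the points $\bar x_i^{t-1}$ and $x^\star$. Together with convexity of $r_i$, this gives
\[
E_i^t-E_i^{t-1}\le t\big[\ip{\nabla f_i(v_i^t)}{x_i^t-x^\star}+r_i(x_i^t)-r_i(x^\star)\big]+\ell_i^t\|x_i^t-x_i^{t-1}\|^2 .
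\]
Since $x^\star\in K_i$, the optimality condition of \eqref{local} bounds the first term on the right by
\[
-2\ell_i^t\ip{x_i^t-x_i^{t-1}}{x_i^t-x^\star}-\sum_{j\in\N_i}Q_{ij}^t,\qquad
Q_{ij}^t:=\ip{q_{ij}^t+2b_{ij}^t(x_i^t-z_{ij}^{t-1})}{x_i^t-x^\star}.
\]
In the differentiable case this bound holds with the additional term $-\ip{\nu_i^t}{x_i^t-x^\star}$, which passes unchanged through the rest of the proof. Expanding the inner product,
\[
E_i^t-E_i^{t-1}\le\ell_i^t\big(\|x_i^{t-1}-x^\star\|^2-\|x_i^t-x^\star\|^2\big)-\sum_{j\in\N_i}Q_{ij}^t .
\]
Summing and using \eqref{abel},
\begin{equation}\label{agents}
\sum_iE_i^k\le4\rho^2\sum_i\ell_i^k-\sum_{\{i,j\}\in\E}\sum_{t=1}^k(Q_{ij}^t+Q_{ji}^t).
\end{equation}

\textit{Step 2: one edge.} Substituting $x_i^t=z^t+p^t/2$ and $x_j^t=z^t-p^t/2$,
\begin{align*}
Q_{ij}^t+Q_{ji}^t&=\ip{q^t}{p^t}+b^t\|p^t\|^2+4b^t\ip{z^t-z^{t-1}}{z^t-x^\star}\\
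&\ge\frac{\|q^{t+1}\|^2-\|q^t\|^2}{4b^t}-2b^t\big(\|z^{t-1}-x^\star\|^2-\|z^t-x^\star\|^2\big).
\end{align*}
By \eqref{abel}, the subtracted terms sum to at most $8\rho^2b^{k+1}$. For the other terms, $q^1=0$ and \eqref{ratchet} give
\[
\sum_{t=1}^k\frac{\|q^{t+1}\|^2-\|q^t\|^2}{4b^t}
\ge\sum_{t=1}^k\frac{\|q^{t+1}\|^2}{4}\Big(\frac1{b^t}-\frac1{b^{t+1}}\Big)
=9\rho^2\sum_{t=1}^k\frac{b^{t+1}}{b^t}(b^{t+1}-b^t)\ge9\rho^2(b^{k+1}-b^1).
\]
So the dual gain from raising the penalty exceeds its primal cost:
\[
\sum_{t=1}^k(Q_{ij}^t+Q_{ji}^t)\ge\rho^2b^{k+1}-9\rho^2b^1 .
\]
Insert this in \eqref{agents} and divide by $m$. By \eqref{init}, $4\sum_i\ell_i^k+9\sum_eb_e^1\le m\Lambda$, and \eqref{eq:energy} follows.
\end{proof}

\begin{lemma}\label{drift}
For every edge $e=\{i,j\}$,
\[
\|\bar x_i^k-\bar x_j^k\|\le\frac{2\rho}{k+1}\Big(6+5\ln\frac{b_e^{k+1}}{b_e^1}\Big).
\]
\end{lemma}
\begin{proof}
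Since $\|p^t\|\le4\rho$, we have $\|q^{t+1}\|\le14\rho b^t$, so $1\le b^{t+1}/b^t\le7/3$. On this interval $\xi-1\le\frac53\ln\xi$. For $1\le a\le k$, the identity $p^t=(q^{t+1}-q^t)/(2b^t)$ gives
\[
\sum_{t=a}^kp^t=\frac{q^{k+1}}{2b^{k+1}}-\frac{q^a}{2b^a}+\sum_{t=a}^k\frac{q^{t+1}}{2b^{t+1}}\Big(\frac{b^{t+1}}{b^t}-1\Big).
\]
By \eqref{ratchet}, the norm of this vector is at most $6\rho+5\rho\ln(b^{k+1}/b^1)$. The claim follows from
\[
A_k(\bar x_i^k-\bar x_j^k)=\sum_{t=1}^ktp^t=\sum_{a=1}^k\sum_{t=a}^kp^t.\qedhere
\]
\end{proof}

\textit{Proof of statement (a):} The first bound follows from \eqref{eq:energy}. Since $U(\overline\X^k)-u^\star\ge-\Omega$ and $A_k\le k^2$, \eqref{eq:energy} and \eqref{init} also give
\[
b_e^{k+1}/b_e^1\le Z:=m^2(\Lambda+k^2\Omega/\rho^2)/\beta .
\]
As $Z\ge36$, we have $12+10\ln Z\le14\ln Z$. Lemma~\ref{drift} now gives the second bound.

\textit{Proof of statement (b):} Every flow satisfies $\sum_i\ip{s_i}{x_i-x^\star}=\sum_{\{i,j\}\in\E}\ip{y_{ij}}{x_i-x_j}$. Hence
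\[
\big|\Phi(\X)-(U(\X)-u^\star)\big|\le\tau\dis(\X).
\]
Both claims follow from this inequality, from $\Phi\ge0$ and from (a). \hfill$\square$

\section{From private to shared nonsmooth terms}
Suppose now that $r_i=r$ for all $i$, as in \cite{source}. Adding linear terms that sum to zero to the losses leaves \eqref{P} unchanged but shifts the multiplier. We use such corrections to drive $\tau$ to zero. They are obtained by averaging gradients, and the averaging is itself done by Algorithm~\ref{alg1}. In this section $C$ denotes absolute constants.

\subsection{Averaging at the speed of the diameter}
A \emph{halving step of length $n$} maps vectors $(g_i,o_i)$ and a number $R>0$ to $(g_i',o_i')$ and $R/2$, as follows. Run $n$ iterations of Algorithm~\ref{alg1} with zero losses, proximal terms $\frac12\|x-g_i\|^2$, starting points $o_i$, radius $R$ and $\beta=1$. Then set
\[
o_i':=\bar x_i^n,\qquad g_i':=g_i-\frac1{A_n}\sum_{t=1}^n\sum_{j\in\N_i}\frac{q_{ij}^t+q_{ij}^{t+1}}2 .
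\]
The mean $\bar g:=\frac1m\sum_ig_i$ is preserved, because $q_{ij}=-q_{ji}$.

Call $n$ \emph{long} if $n\ge1400\,\Delta\ln(11m^2n^2)$. Every integer larger than a long one is long. Since $\Delta<m$, the smallest long integer is at most $C\Delta\ln m$.

\begin{lemma}\label{avg}
Let $n$ be long, and suppose that
\begin{equation}\label{inv}
\max_i\|o_i-\bar g\|\le\frac R2,\qquad \frac1m\sum_i\|g_i-\bar g\|\le R .
\end{equation}
Then \eqref{inv} also holds for $(g_i',o_i')$ with $R/2$ in place of $R$.
\end{lemma}
\begin{proof}
The auxiliary problem has solution $\bar g$ and multiplier $s_i=\bar g-g_i$. Here $\Lambda=9$, and Lemma~\ref{transport} gives $\tau\le\Delta R$ and $\Omega\le2R^2$. Put $\theta:=14\Delta\ln(11m^2n^2)/n$. Then $\Delta\kappa_n/n\le\theta$ and $50/n\le\theta\le1/100$. Theorem~\ref{th1} yields
\[
\Phi(\overline\X^n)=\frac1{2m}\sum_i\|o_i'-\bar g\|^2\le2\theta R^2,\qquad
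\max_{i,j}\|o_i'-o_j'\|\le\theta R,\qquad u^\star-U(\overline\X^n)\le\theta R^2 .
\]
The first two bounds imply $\max_i\|o_i'-\bar g\|\le(2\sqrt\theta+\theta)R\le0.21R$. This proves the first claim.

For the second claim, note that $\ell_i^t=1$ and
\[
q_{ij}^t+2b_{ij}^t(x_i^t-z_{ij}^{t-1})=\tfrac12(q_{ij}^t+q_{ij}^{t+1})+2b_{ij}^t(z_{ij}^t-z_{ij}^{t-1}).
\]
Summing the definition of $\nu_i^t$ over $t$ therefore gives
\[
A_n(g_i'-o_i')=2(x_i^n-o_i)+2\sum_{j\in\N_i}\sum_{t=1}^nb_{ij}^t(z_{ij}^t-z_{ij}^{t-1})+\sum_{t=1}^n\nu_i^t .
\]
Since $\|z_e^t-\bar g\|\le2R$, summation by parts gives $\|\sum_tb_e^t(z_e^t-z_e^{t-1})\|\le4Rb_e^{n+1}$. The vector $\nu_i^t$ lies in the normal cone of $B(o_i,R)$ at $x_i^t$, so \eqref{inv} gives $\ip{\nu_i^t}{x_i^t-\bar g}\ge R\|\nu_i^t\|/2$. By the second part of Lemma~\ref{energy},
\[
\frac{A_n}m\sum_i\|g_i'-o_i'\|\le2R+\frac{16R}m\sum_eb_e^{n+1}+\frac1m\sum_{i,t}\|\nu_i^t\|
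\le2R+\frac{16}R\big(9R^2+A_n\theta R^2\big).
\]
Hence $\frac1m\sum_i\|g_i'-o_i'\|\le(292/n^2+16\theta)R\le0.22R$, and so $\frac1m\sum_i\|g_i'-\bar g\|\le0.43R$.
\end{proof}

\subsection{The accelerated method}
Algorithm~\ref{alg2} doubles $n$ from stage to stage. The agents never need to detect that $n$ has become long. In early stages they may obtain different values of $R$. Each agent then uses its own value in its own copy of the edge variables. All steps remain well defined, and $w_i^J\in K_i$. This is all we use about those stages.

\begin{algorithm}[ht]
\caption{Self-Tuning Edge Penalties with gradient correction}\label{alg2}
\textbf{Data:} points $c_i$, radius $\rho$, and $\beta>0$. Set $w_i^0=c_i$.

For $J=1,2,\dots$, with $n=2^J$:

\texttt{(S.1) Scale:} Set $g_i=\nabla f_i(w_i^{J-1})$. Starting from $2\max\{\beta\rho,\|g_i\|\}$, each agent takes the maximum of its own and its neighbors' values for $n$ rounds. Call the result $R$.

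\texttt{(S.2) Averaging:} Starting from $(g_i,0)$ and $R$, perform $2J$ halving steps of length $n$. Let $\tilde g_i$ be the final value of the first vector.

\texttt{(S.3) Optimization:} Run $n$ iterations of Algorithm~\ref{alg1} with data $(c_i,\rho,\beta)$, losses $f_i(x)+\ip{\tilde g_i-g_i}{x}$ and the term $r$. Set $w_i^J=\bar x_i^n$.
\end{algorithm}

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a2} hold with $r_i=r$ for all $i$. Put
\[
G:=\max_i\|\nabla f_i(x^\star)\|,\qquad
\Theta_k:=\frac{\Delta\ln k}{k}\,\ln\Big(mk\Big(1+\frac L\beta+\frac G{\beta\rho}\Big)\Big).
\]
There is an absolute constant $C$ with the following property. After $k\ge C\Delta\ln^2m$ communication rounds of Algorithm~\ref{alg2}, the outputs $w_i$ of the last completed stage and their mean $\bar w$ satisfy
\[
u(\bar w)-u^\star\le C\big[(L+\beta)\rho^2\Theta_k^2+G\rho\,\Theta_k^3\big],\qquad
\max_i\|w_i-\bar w\|\le C\rho\,\Theta_k .
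\]
\end{theorem}

\begin{proof}
\textit{Step 1: the gap controls the gradients.} Let $f:=\frac1m\sum_if_i$, so that $-\nabla f(x^\star)\in\partial r(x^\star)$. Define the nonnegative convex functions
\[
D_i(x):=f_i(x)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{x-x^\star},\qquad
D_r(x):=r(x)-r(x^\star)+\ip{\nabla f(x^\star)}{x-x^\star},
\]
and set
\[
\Phi_J:=\frac1m\sum_i(D_i+D_r)(w_i^J),\qquad e_J:=\frac1m\sum_i\|\nabla D_i(w_i^J)\| .
\]
For $x\in K_i$ we have $\|\nabla D_i(x)\|\le2L_i\rho$. If $L_i>0$, the point $x-\nabla D_i(x)/L_i$ therefore lies in $B(c_i,3\rho)$. The descent lemma and $D_i\ge0$ then give $\|\nabla D_i(x)\|^2\le2L_iD_i(x)$, and this also holds if $L_i=0$. By Cauchy--Schwarz,
\begin{equation}\label{coco}
e_J\le\min\big\{2L\rho,\sqrt{2L\Phi_J}\big\}.
\end{equation}

\textit{Step 2: one long stage.} Let $n=2^J$ be long. Since $n\ge\Delta$, all agents obtain the same $R$, and $R\le2G+4(L+\beta)\rho$. Condition \eqref{inv} holds at the start of \texttt{(S.2)}. Lemma~\ref{avg} gives $\frac1m\sum_i\|\tilde g_i-\bar g\|\le R/n^2$, and $\sum_i(\tilde g_i-g_i)=0$. The problem in \texttt{(S.3)} thus has objective $u$ and the multiplier
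\[
s_i=(\nabla f_i(x^\star)-g_i)+(\bar g-\nabla f(x^\star))+(\tilde g_i-\bar g),\qquad\text{with}\quad\sigma\le2e_{J-1}+R/n^2 .
\]
The Lagrangian gap of this multiplier at $(w_1^J,\dots,w_m^J)$ equals $\Phi_J$.

Fix $k$. By \eqref{coco} and $\Omega\le2\rho\sigma$, in all long stages completed by round $k$ the factor $\kappa_n$ is at most
\[
\bar\kappa:=C\ln\big(mk(1+L/\beta+G/(\beta\rho))\big).
\]
We may assume $\bar\kappa\ge\max\{50,\ln m\}$. Put $\theta_J:=\Delta\bar\kappa/2^J\ge50/n$. Theorem~\ref{th1} and $\tau\le\Delta\sigma$ give
\begin{equation}\label{rec}
\Phi_J\le2\rho\theta_Je_{J-1}+5(L+\beta)\rho^2\theta_J^2+2G\rho\theta_J^3,\qquad
\max_{i,j}\|w_i^J-w_j^J\|\le\rho\theta_J .
\end{equation}

\textit{Step 3: induction.} Let $\varepsilon_J:=C_1(L+\beta)\rho^2\theta_J^2+2G\rho\theta_J^3$, where $C_1\ge37$ is an absolute constant. We claim that $\Phi_J\le2\varepsilon_J$ in all these stages.

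In the first long stage $n\le C\Delta\ln m$, so $\theta_J\ge1/C$. The claim then follows from \eqref{rec} and $e_{J-1}\le2L\rho$, if $C_1$ is large enough. In later stages, \eqref{coco} gives
\[
2\rho\theta_Je_{J-1}\le\Phi_{J-1}/16+32L\rho^2\theta_J^2 .
\]
Since $\varepsilon_{J-1}\le8\varepsilon_J$, we obtain $\Phi_J\le\Phi_{J-1}/16+\varepsilon_J\le2\varepsilon_J$.

\textit{Step 4: conclusion.} Stage $J$ takes $n+(2J+1)(n+1)$ rounds. The last stage completed by round $k$ therefore has $n\ge k/(C\ln k)$. It is long under the stated condition on $k$, and $\theta_J\le C\Theta_k$. The second claim now follows from \eqref{rec}.

For the first claim, use $u-u^\star=\frac1m\sum_iD_i+D_r$. Apply Jensen's inequality to $D_r$ and the descent lemma to each $D_i$; the latter is valid because $\bar w\in B(x^\star,2\rho)\subseteq B(c_i,3\rho)$. With \eqref{coco} and \eqref{rec}, this gives
\[
u(\bar w)-u^\star\le\Phi_J+e_J\rho\theta_J+\tfrac12L\rho^2\theta_J^2\le2\Phi_J+L\rho^2\theta_J^2\le5\varepsilon_J.\qedhere
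\]
\end{proof}

\section{Lower bounds on every graph}
We now compare our methods with methods that have much more information. All instances in this section have $c_i=0$ and globally smooth private losses. The nonsmooth term $r$ is the indicator of $B(0,\rho)$ and is public.

A \emph{$k$-round black-box method} knows the graph, $k$, $\rho$ and the parameters of the problem class, and may use shared randomness. It has computation phases $0,\dots,k$. Between consecutive phases, neighbors exchange arbitrary messages. In each phase an agent makes at most $M$ adaptive oracle calls, where $M$ is an arbitrary fixed integer.

In a call, agent $i$ submits any proper, closed, strictly convex function $\chi$. It receives the minimizer of $h_i+\chi$, together with $f_i$ and $\nabla f_i$ at that point, or it learns that $h_i+\chi\equiv+\infty$. This covers gradient evaluations on $\dom r$ (take the indicator of a point) and exact proximal steps on $h_i$. After phase $k$ the agents output $\X=(x_1,\dots,x_m)$, with mean $\bar x$. All maps are assumed measurable.

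\begin{theorem}\label{th3}
Fix a graph satisfying Assumption~\ref{a2}, integers $k,M\ge1$, numbers $\rho,\sigma_0,L_0>0$, and edge capacities $\gamma_e\ge0$ that are not all zero. Put $\tau_0:=\frac1m\sum_e\gamma_e$. If $d$ is large enough, then every $k$-round black-box method has the following hard instances.

\textbf{(a)} An instance with a multiplier and a flow satisfying $\|y_e\|\le\gamma_e$ for all $e$, on which
\[
\mathbb E|U(\X)-u^\star|\ge\frac{\rho\tau_0}{5(k+1)} .
\]

\textbf{(b)} An instance with a multiplier satisfying $\sigma\le\sigma_0$, on which
\[
\mathbb E|U(\X)-u^\star|\ge\frac{\rho\sigma_0\Delta}{5(k+\Delta)} .
\]

\textbf{(c)} An instance with average smoothness $L\le L_0$, on which
\[
\mathbb E\,u(\bar x)-u^\star\ge\frac{L_0\rho^2\Delta^2}{9(k+2\Delta)^2} .
\]
\end{theorem}

To compare with (a) and (b), run Algorithm~\ref{alg1} with all of $h_i$ in the proximal term. It then makes one oracle call per iteration, and $\Lambda=9\beta$. Theorem~\ref{th1} and Lemma~\ref{transport} give
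\[
|U(\overline\X^k)-u^\star|\le\max\Big\{\frac{18\beta\rho^2}{k^2},\ \frac{14\rho\tau}{k}\ln\Big(m^2\Big(9+\frac{4k^2\tau}{\beta\rho}\Big)\Big)\Big\}.
\]
Here $\tau\le\tau_0$ in (a) and $\tau\le\Delta\sigma_0$ in (b). Up to the logarithm and the $1/k^2$ term, one algorithm thus matches (a) for all graphs and all capacities, and matches (b) for $k\ge\Delta$. Part (c) matches the leading term of Theorem~\ref{th2} up to logarithms when $\beta\le L_0$. The hard instances in (b) and (c) place all the data at two agents, which the classes allow because $\sigma$ and $L$ are averages.

\begin{proof}
\textit{Construction.} Take disjoint vertex sets $V_0,V_1$ at distance $D\ge1$, and weights $\omega_i\ge0$ whose sum on each set is $\omega$. Take an integer $N$ with $ND>k$, a small $\delta>0$, and a smooth convex function $\psi\ge0$ that vanishes on $(-\infty,\delta]$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\R^d$. Put $a:=\rho/\sqrt N$ and
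\[
\xi_0:=a,\qquad\xi_n(x):=\ip{v_n}{x}\ \ (1\le n\le N),\qquad\xi_{N+1}:=0,\qquad
\psi_n:=\psi(\xi_n-\xi_{n+1})\ \ (0\le n\le N).
\]
The term $\psi_n$ is \emph{owned} by the agents of $V_{n\bmod2}$. In the \emph{closed} instance, $f_i$ is $\omega_i$ times the sum of the terms owned by $i$, and $f_i=0$ outside $V_0\cup V_1$. The \emph{open} instance is obtained by deleting $\psi_N$. In the open instance, the point $a\sum_nv_n\in B(0,\rho)$ minimizes every $h_i$. So $u^\star=0$ there, and zero is a multiplier.

\textit{The two instances are indistinguishable.} Consider a reference run in which the oracle omits $\psi_n$ before phase $nD$. The term $\psi_N$ is never used. Treat each output as one more query point.

Fix $n\ge1$, an owner of $\psi_n$, and a phase $t<nD$. No term of index $n$ or higher has been used so far. The term $\psi_{n-1}$ has been used only from phase $(n-1)D$ on, by agents at distance at least $D$, so its effects have not arrived. Hence each point $x$ returned to this owner in phase $t$ is a function of the random seed and $v_1,\dots,v_{n-1}$ only.

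Given these, each $v_l$ with $l\ge n$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Since $\|x\|\le\rho$, Chebyshev's inequality gives
\[
\mathbb P\big(|\ip{v_l}{x}|\ge\delta/2\big)\le\frac{4\rho^2}{\delta^2(d-N)} .
\]
There are at most $m(k+1)(M+1)$ returned points. So, with probability tending to one as $d\to\infty$, every term omitted from an answer vanishes in a neighborhood of the returned point.

The omitted terms are nonnegative. On this event, restoring any of them changes neither the minimizer, nor the value, nor the gradient in any answer. By induction over the calls, the runs on both instances coincide with the reference run, and $U(\X)$ is the same in both. If moreover $(N-1)D>k$, the reference run never uses $v_N$. The same estimate then shows that, with probability tending to one, either $\bar x\notin B(0,\rho)$ or $|\xi_N(\bar x)|<\delta$.

\textit{Proof of (a) and (b).} Let $\psi(s)=(s-\delta)^2/(2\delta)$ on $[\delta,2\delta]$ and $\psi(s)=s-3\delta/2$ for $s\ge2\delta$. Put $x^\circ:=2\delta\sum_n(N+1-n)v_n$. For small $\delta$, this point is interior to the ball and all $N+1$ arguments of $\psi$ are at least $2\delta$. In the closed instance, therefore,
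\[
\nabla f_i(x^\circ)=\pm\omega_i\sqrt N\,v,\qquad v:=N^{-1/2}\sum_{n=1}^N(-1)^nv_n,
\]
with the plus sign on $V_0$ and the minus sign on $V_1$. These gradients sum to zero. So $x^\circ$ is optimal, the gradients form a multiplier, and the optimal value is $\frac\omega m(a-\frac32(N+1)\delta)$.

When $U(\X)$ is the same in both instances, the two absolute errors sum to at least this value. Choose $\delta$ small and then $d$ large, and average over the orthonormal family. For some fixed family and one of the two instances,
\begin{equation}\label{two}
\mathbb E|U(\X)-u^\star|\ge\frac{2\omega a}{5m}=\frac{2\rho\,\omega\sqrt N}{5mN}.
\end{equation}

For (a), choose a partition $(V_0,V_1)$ that cuts at least half of the total capacity; a random partition does so on average. Take $D=1$ and $N=k+1$. Let $\omega_i\sqrt N$ be the total capacity of the cut edges at $i$. Setting $y_{ij}=\gamma_{ij}v$ on cut edges with $i\in V_0$, and zero on uncut edges, gives an admissible flow. Since $\omega\sqrt N\ge m\tau_0/2$, \eqref{two} proves (a).

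For (b), let $V_0,V_1$ be single vertices at distance $D=\Delta$. Take $N=\lfloor k/\Delta\rfloor+1$ and $\omega\sqrt N=m\sigma_0/2$, and apply \eqref{two}.

\textit{Proof of (c).} Use the open instance on the same two vertices, with $\psi(s)=\max\{s-\delta,0\}^2$, $N=\lfloor k/\Delta\rfloor+2$ and $\omega=mL_0/8$. The terms of one agent involve disjoint sets of the coordinates $\xi_n$. Hence each of the two losses is $4\omega$-smooth, and $L\le L_0$. Also $(N-1)\Delta>k$. If $\bar x\in B(0,\rho)$ and $|\xi_N(\bar x)|<\delta$, then for small $\delta$ Jensen's inequality gives
\[
u(\bar x)\ge\frac{L_0}8\cdot\frac{(a-(N+1)\delta)^2}{N}.
\]
The right side tends to $L_0\rho^2/(8N^2)$ as $\delta\to0$, and $u=+\infty$ outside the ball. Choose $\delta$ small and then $d$ large, and average over the orthonormal family. Since $N\le(k+2\Delta)/\Delta$, this proves (c).
\end{proof}

\end{document}
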